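\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vbar}{\bar v}

\title{Optimal regret for every concave reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with concave rewards and convex knapsacks, a learner plays $m$ arms with $d$-dimensional outcomes for $T$ rounds, and is paid a concave function $f$ of the average outcome. The known general regret bounds see $f$ only through a Lipschitz constant. We determine the minimax regret of each individual $f$. Let $\omega_f(h)$ be the most that $f$ can differ between the means of two distributions at Hellinger distance at most $h$. For every convex body of outcomes and every continuous concave $f$, the minimax average regret lies between $c\,\omega_f(\sqrt{m/T})$ and $C\,\omega_f(\sqrt{(m+d)/T})$, where $c$ and $C$ are absolute constants. The two bounds match when $d=O(m)$. They involve no norm, no Lipschitz constant and no logarithmic factor. For outcomes in $[0,1]^d$, the dimension $d$ can be replaced by $\ln^2(dT)$.

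We read off optimal rates for Nash welfare, isoelastic welfare, max-min fairness and entropy. We also show that on $[0,1]^d$ the UCB algorithm of Agrawal and Devanur, with slightly tighter intervals, is optimal up to logarithmic factors for every concave reward.
\end{abstract}

\section{Introduction}

Agrawal and Devanur \cite{AD} introduced bandits with concave rewards and convex knapsacks (BwCR) to model decisions that are judged together rather than round by round. Each play yields a vector in $[0,1]^d$. The average of these vectors should maximize a concave function $f$ and lie in a convex set $S$. If $f$ is $L$-Lipschitz, their UCB algorithm has average regret $\tilde O(L\|\mathbf 1_d\|\sqrt{m/T})$. This is near-optimal in the sense that the model contains the classic multi-armed bandit (MAB), whose regret is of order $\sqrt{m/T}$.

This leaves open how hard any particular reward function is. Nash welfare, entropy and the square root have infinite Lipschitz constants, so the bound says nothing about them. For other rewards it is finite but polynomially too large. Special cases with a finer theory, such as bandits with knapsacks (BwK) \cite{BKS}, have needed their own upper and lower bounds.

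We show that one formula answers the question. A typical arm is played $T/m$ times, which reveals its outcome distribution up to Hellinger distance about $\sqrt{m/T}$. The minimax regret is the amount by which $f$ can change over that distance. This holds for all continuous concave $f$, with absolute constants, once there are at least as many arms as dimensions.

The upper bound has to overcome three difficulties. The gradients of $f$ can be unbounded. Estimating each arm separately costs a product $md$, where we want the sum $m+d$. And the barrier regularizers that adapt to the scale of the outcomes normally cost a factor $\sqrt{\ln T}$. For the first, we turn a bound on the modulus into affine upper bounds on $f$ with small second moment. For the second, we let an arm player and a price player play a game. For the third, we compare each player with a point halfway between the optimum and that player's own expected average play. The barrier is cheap at such a point, and the terms that this comparison introduces cancel between the two players.

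\section{Preliminaries and main results}

\subsection{Bandits with concave rewards and convex knapsacks (BwCR)}

The learner knows a compact convex set $\X\subset\mathbb R^d$, a continuous concave function $f:\X\to\mathbb R$, and the horizon $T$. By passing to the affine hull, we assume that $\X$ has nonempty interior. Each arm $i\in\{1,\dots,m\}$ has an unknown, arbitrary distribution $P_i$ on $\X$. Its mean is the column $V_i$ of a matrix $V$. In round $t$ the learner plays an arm $i_t$ and observes a fresh sample $v_t\sim P_{i_t}$. Let $\vbar=\frac1T\sum_t v_t$, and let $\Delta_m$ be the set of distributions over arms. The benchmark and the minimax average regret are
\[
\OPT=\max_{p\in\Delta_m}f(Vp),\qquad
R_f(m,T)=\inf_{\text{algorithms}}\ \sup_{P_1,\dots,P_m}\big(\OPT-\Ex f(\vbar)\big).
\]
The bounds in \cite{AD} are proved against the same benchmark. It dominates every dynamic policy, because $\Ex f(\vbar)\le f(\Ex\vbar)\le\OPT$.

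\paragraph{Convex knapsacks.} There may also be a closed convex set $S\subseteq\X$ that contains some $Vp$. The benchmark is then $\OPT_S=\max\{f(Vp):Vp\in S\}$. The violation is $D_S(\vbar)$, where $D_S$ is the distance to $S$ in any given norm.

\paragraph{Sampling gaps.} For a random sequence $v_1,\dots,v_T$ in $\X$, put $z_t=\Ex[v_t\mid v_1,\dots,v_{t-1}]$ and consider
\[
\Ex\Big[\frac1T\sum_t f(z_t)-f(\vbar)\Big].
\]
Let $J_f(T)$ be the supremum of this quantity over i.i.d.\ sequences, and $M_f(T)$ its supremum over all sequences. Neither involves $m$. The first equals $R_f(1,T)$. The second is the minimax regret of a full-information online problem \cite{AABR}.

\subsection{The Hellinger modulus}

Let $H(P,Q)=\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}\in[0,\sqrt2]$. Write $F(P)$ for the value of $f$ at the mean of $P$. The \emph{Hellinger modulus} of $f$ is
\[
\omega_f(h)=\sup\{|F(P)-F(Q)| : P,Q\text{ distributions on }\X,\ H(P,Q)\le h\}.
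\]
We use the standard facts that $H^2$ is jointly convex, subadditive over product measures and at most the KL divergence, and that total variation distance is at most $H$. The next lemma, proved in Appendix~\ref{app:prelim}, lets us move constant factors out of the argument of $\omega_f$.

\begin{lemma}\label{lem:subadd}
For any bounded $f$ and all $h,h'>0$, we have $\omega_f(h')\le(1+2h'/h)\,\omega_f(h)$.
\end{lemma}

\subsection{Summary of Results}

Our main result combines Theorems~\ref{th:dim}, \ref{th:free} and \ref{th:lower} with Corollary~\ref{cor:cube}.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that for every $\X\subset\mathbb R^d$, every continuous concave $f$, and all $2\le m\le T$,
\begin{align}
c\,\omega_f\big(\sqrt{m/T}\big)\ \le\ R_f(m,T)\ &\le\ C\,\omega_f\big(\sqrt{(m+d)/T}\big),\label{eq:main}\\
c\,\big[\omega_f\big(\sqrt{m/T}\big)+J_f(T)\big]\ \le\ R_f(m,T)\ &\le\ C\,\omega_f\big(\sqrt{m/T}\big)+2M_f(T).\label{eq:main2}
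\end{align}
If $\X=[0,1]^d$, then \eqref{eq:main} also holds with $\ln^2(dT)$ in place of $d$.
\end{theorem}

So $R_f(m,T)=\Theta(\omega_f(\sqrt{m/T}))$, with absolute constants, whenever $m\ge d$. On the cube the same is true whenever $m\ge\ln^2(dT)$. For a fixed $\X$, the theorem gives the exact order of the regret for all $f$, $m$ and $T$. The bounds \eqref{eq:main2} do not mention the dimension.

In Section~\ref{sec:ucb} we analyze UCB on the cube, with knapsacks. With high probability its regret is $\tilde O(\omega_f(\sqrt{m/T}))$ and its violation is $\tilde O(\omega_{D_S}(\sqrt{m/T}))$.

Three limits should be noted. First, when $m\ll d$ the two sides of \eqref{eq:main} can differ by a factor of order $\sqrt{d/m}$. Each side is attained by some reward (Section~\ref{sec:app}), but we do not determine the regret of every $f$ in that range. Second, the sharp upper bounds hold in expectation. Third, the lower bounds are against $\OPT$. Against the best dynamic policy they lose at most $J_f(T)$, since playing an optimal $p$ in every round earns at least $\OPT-J_f(T)$. By Theorem~\ref{th:dim} with $m=1$, this loss is $O(\omega_f(\sqrt{d/T}))$.

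\subsection{Related Work}

The closest work is \cite{AD}. It has been extended to contexts \cite{ADL,Do} and to Markov decision processes \cite{Cheung}, under Lipschitz assumptions. Faster rates are known under curvature or gap conditions \cite{BP,SS,LSY}. Cassel, Mannor and Zeevi \cite{CMZ} treat functionals of the empirical distribution under stability and smoothness conditions. For MAB, the lower bound is due to Auer et al.\ \cite{ACFS}, and Audibert and Bubeck \cite{AB} matched it without a logarithm. Theorem~\ref{th:main} extends this pair of results from linear rewards to all concave rewards.

The form of our answer comes from Donoho and Liu \cite{DL}. They showed that a Hellinger modulus gives the minimax rate for estimating a linear functional over a convex class. The decision-estimation coefficient \cite{FKQR} also weighs regret against Hellinger distance, for rewards that add up over time.

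Our algorithm uses several known ideas. Pricing outcomes by online learning in the Fenchel dual is from \cite{AD}. Playing such prices against an adversarial bandit algorithm is from \cite{ISSS}. We also use the log-barrier for bandits (see \cite{WL}), self-concordant regularizers \cite{AHR}, and quadratic correction terms (see \cite{SL}). To our knowledge, the new steps are Lemma~\ref{lem:dual} and the way Lemma~\ref{lem:mid} is applied to both players.

\subsection{Fenchel duality}

A \emph{price} is an affine function $g$ with $g\ge f$ on $\X$. Fenchel duality says that $f$ is the pointwise infimum of its prices. For Lipschitz $f$, prices of bounded slope suffice. We need a substitute for this fact.

Say that $f$ is \emph{normalized at scale} $h\in(0,1]$ if $\min f=0$ and $\omega_f(h)\le h$. Lemma~\ref{lem:subadd} then gives
\begin{equation}\label{eq:norm}
|F(P)-F(Q)|\le h+2H(P,Q)\quad\text{for all }P,Q,\qquad\text{and}\qquad 0\le f\le4 .
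\end{equation}
Write $Pg=\int g\,dP$ and $Pg^2=\int g^2\,dP$. The following lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:dual}
Let $f$ be normalized at scale $h$. For every distribution $P$ on $\X$ and every $\eta\in[h,1]$, there is a price $g$ with
\[
Pg+\eta\,Pg^2+\eta^2\max_{\X}g\ \le\ F(P)+32\eta .
\]
Since $Pg\ge F(P)$, this price satisfies $Pg^2\le32$ and $g\le32/\eta$ on $\X$.
\end{lemma}

\subsection{Notations}

The constants $c,C$ and those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We have not optimized them. The notation $\tilde O(\cdot)$ hides logarithmic factors. Inequalities between functions are meant on $\X$. The $i$th unit vector is $e_i$. For $a,b\in[0,1]$, $H(a,b)$ is the Hellinger distance between the Bernoulli distributions with these means.

\section{Applications}\label{sec:app}

Theorem~\ref{th:main} replaces the design and analysis of a bandit algorithm by the computation of a modulus. The computations for this section are in Appendix~\ref{app:app}. Throughout, $h\le1$ and $2\le m\le T$.

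\paragraph{Fair allocation.} Let $x_j\in[0,1]$ be the average utility of agent $j$, for $d\ge2$ agents. Nash welfare $f(x)=(\prod_jx_j)^{1/d}$ has $\omega_f(h)=\Theta(h^{2/d})$. Since $(1+d)^{1/d}\le2$, the two sides of \eqref{eq:main} agree for every $m$ and $d$:
\[
R_f(m,T)=\Theta\big((m/T)^{1/d}\big).
\]
For a different criterion, which adds up the Nash welfare of each round's expected outcome, Zhang, Deo-Campo Vuong and Luo \cite{ZVL} obtain $\tilde O(m^{2/d}T^{-1/d})$ per round and show that the exponent of $T$ is tight.

Isoelastic welfare $f(x)=\frac1d\sum_jx_j^q$, with $0<q\le1$, has $\omega_f(h)=\Theta(h^{\min\{1,2q\}})$. For $m\ge d$ its regret is $\Theta((m/T)^{\min\{1/2,q\}})$. Thus the infinite slope at zero is harmless exactly when $q\ge1/2$.

\paragraph{Diverse data collection.} Suppose that each arm is a data source, and each sample belongs to one of $d\ge3$ groups. Then $\X$ is the simplex of group frequencies. The smallest frequency $f(x)=\min_jx_j$ has
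\[
R_f(m,T)=\Theta\big(\sqrt{m/(dT)}\big)\qquad\text{for }m\ge d\text{ and }T\ge md.
\]
This is smaller than the Lipschitz bound by a factor $\sqrt d$. The entropy $f(x)=-\sum_jx_j\ln x_j$ has $\omega_f(h)=\Theta(h\ln d)$ and $M_f(T)\le d\ln(T+1)/T$. So its regret is $\Theta(\ln d\,\sqrt{m/T})$ if $m\ge d$, and also for every $m\ge2$ if $T\ge d^2\ln^2(T+1)$.

\paragraph{Sensor networks, distribution matching.} Suppose $f$ is $L$-Lipschitz in a norm in which $\X$ has diameter $D$. Then $\omega_f(h)\le LDh$, so $R_f(m,T)=O(LD\sqrt{(m+d)/T})$ in every norm. In the sensor example of \cite{AD}, $d=m$ and the outcomes lie in $\{0,e_1,\dots,e_m\}$. Taking $f=-D_S$ gives expected $\ell_1$ distance $O(\sqrt{m/T})$ from $S$. The bound stated there is $\tilde O(m\sqrt{m/T})$ in this norm.

The term $d$ in \eqref{eq:main} cannot be dropped in general. On the simplex with $d\ge2$ vertices, let $f$ be minus the $\ell_1$ distance to the uniform distribution. Then $\omega_f(h)=\Theta(h)$, while $J_f(T)=\Omega(\sqrt{d/T})$ for $T\ge d$. Hence $R_f(m,T)=\Theta(\sqrt{(m+d)/T})$.

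\section{Barrier family of algorithms}\label{sec:alg}

Both upper bounds use Algorithm~\ref{alg:main}. They differ in an integer parameter $k$, with $m\le k\le T$, and in how the prices are chosen. Put $n=k+T$, and for $0\le t\le T$ put
\[
\eta_t=\sqrt{\frac{k}{k+t}},\qquad \gamma_t=\frac{\eta_t}{64},\qquad \beta_t=\frac{64}{\gamma_t}.
\]
Since $n\le2T$,
\begin{equation}\label{eq:sizes}
k,\quad k\beta_T\quad\text{and}\quad\sum_{t=0}^T\eta_t\qquad\text{are all }O(T\eta_T).
\end{equation}
We may assume that $f$ is not constant. We subtract $\min f$ and divide by $\omega_f(\eta_T)/\eta_T$, so that $f$ is normalized at scale $\eta_T$. Regret $O(\eta_T)$ for the normalized function means regret $O(\omega_f(\sqrt{k/T}))$ for the original one. The prices allowed in round $t$ form the compact convex set
\[
\G_t=\{g\text{ affine}: f\le g\le1/\gamma_t\}.
\]
These sets grow with $t$. Let $B(p)=-\sum_i\ln p_i$.

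\begin{algorithm}[H]
\caption{Barrier algorithm for concave rewards}\label{alg:main}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE The price player picks $g_t\in\G_t$ as a function of $v_1,\dots,v_{t-1}$.
\STATE The arm player picks $p_t=\arg\max_{p\in\Delta_m}\big\{\sum_{s<t}\hat r_s\cdot p-\beta_tB(p)\big\}$.
\STATE Play $i_t\sim p_t$ and observe $v_t$.
\STATE Set $y_t=g_t(v_t)$, \ $r_t=y_t+2\gamma_ty_t^2$, \ and $\hat r_t=(r_t/p_{t,i_t})\,e_{i_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A barrier with parameter $\nu$ usually contributes about $\nu\beta_T\ln T$ to the regret, because the comparator may be close to the boundary. The next lemma removes the logarithm when the comparator contains half of the player's average play. For a closed convex cone $\K$, write $u\succeq x$ if $u-x\in\K$.

\begin{lemma}\label{lem:mid}
Let $\psi$ be a convex function on the interior of $\K$ such that, for all interior $x$ and $\lambda>0$,
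\begin{equation}\label{eq:hom}
u\succeq\lambda x\quad\Longrightarrow\quad\psi(u)\le\psi(x)+\nu\ln(1/\lambda).
\end{equation}
Let $x_0,\dots,x_T$ be interior points, and let $u\succeq\frac1{2n}\big(kx_0+\sum_{t=1}^Tx_t\big)$. Then
\[
\beta_T\psi(u)-\beta_0\psi(x_0)-\sum_{t=1}^T(\beta_t-\beta_{t-1})\psi(x_t)\ \le\ 3\nu\beta_T .
\]
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ list $k$ copies of $x_0$, followed by $x_1,\dots,x_T$. Put $w_j=\sqrt{j/n}-\sqrt{(j-1)/n}$. Since $\beta_t=\beta_T\sqrt{(k+t)/n}$, the left side equals $\beta_T\sum_jw_j(\psi(u)-\psi(z_j))$. For each $s\le n$ we have $u\succeq\frac s{2n}\cdot\frac1s\sum_{j\le s}z_j$. By \eqref{eq:hom} and convexity,
\[
\sum_{j\le s}\big(\psi(u)-\psi(z_j)\big)\le\nu s\ln\frac{2n}s\le\nu\sum_{j\le s}\ln\frac{2n}j .
\]
The weights $w_j$ are positive and decreasing, so summation by parts gives
\[
\sum_jw_j\big(\psi(u)-\psi(z_j)\big)\le\nu\sum_jw_j\ln\frac{2n}j\le\nu\int_0^1\frac{\ln(2/x)}{2\sqrt x}\,dx=(2+\ln2)\nu .\qedhere
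\]
\end{proof}

\subsection{The arm player}

Fix an instance, with optimal mixture $p^*$. Define the deterministic quantities
\[
\bar p=\frac1T\sum_t\Ex p_t,\qquad \bar P=\sum_i\bar p_iP_i,\qquad \bar g=\frac1T\sum_t\Ex g_t,\qquad \theta=\frac T{2n}\le\frac12 .
\]
Note that $\bar P$ is the expected empirical distribution of $v_1,\dots,v_T$.

\begin{lemma}\label{lem:arm}
For any rule of the price player,
\[
\frac T2\OPT+\theta T\big(\bar P\bar g+2\gamma_T\bar P\bar g^2\big)\ \le\ \Ex\sum_t\Big(y_t+\tfrac{11}5\gamma_ty_t^2\Big)+O(T\eta_T).
\]
\end{lemma}

\begin{proof}
Let $U_t$ be the maximum that defines $p_t$, and let
\[
U_t^+=\max_{p\in\Delta_m}\Big\{\sum_{s\le t}\hat r_s\cdot p-\beta_tB(p)\Big\}.
\]
Then $U_0^+=-\beta_0B(p_0)$, where $p_0$ is uniform. Using $p_t$ as a candidate in $U_{t-1}^+$ gives
\[
U_t\le U_{t-1}^+-(\beta_t-\beta_{t-1})B(p_t).
\]
The Bregman divergence of $B$ between $p$ and $p_t$ is at least $a-1-\ln a$, where $a=p_{i_t}/p_{t,i_t}$. Also $\hat r_t\cdot p=r_ta$ and $0\le r_t\le3y_t\le\beta_t/2$. By the optimality of $p_t$,
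\[
U_t^+-U_t\le\max_{a>0}\{r_ta-\beta_t(a-1-\ln a)\}=-\beta_t\ln\Big(1-\frac{r_t}{\beta_t}\Big)\le r_t+\frac{r_t^2}{\beta_t}\le y_t+\Big(2+\frac9{64}\Big)\gamma_ty_t^2 .
\]
Adding these inequalities, we get for every positive $u\in\Delta_m$
\[
\sum_t\hat r_t\cdot u\le\sum_t\Big(y_t+\tfrac{11}5\gamma_ty_t^2\Big)+\Big[\beta_TB(u)-\beta_0B(p_0)-\sum_t(\beta_t-\beta_{t-1})B(p_t)\Big].
\]
Take $u=\frac12p^*+\frac k{2n}p_0+\theta\bar p$. The function $B$ satisfies \eqref{eq:hom} on the nonnegative orthant with $\nu=m$, and $\Ex B(p_t)\ge B(\Ex p_t)$. By Lemma~\ref{lem:mid} with $x_t=\Ex p_t$, the bracket has expectation at most $3m\beta_T=O(T\eta_T)$.

Because $u$ is deterministic,
\[
\Ex\sum_t\hat r_t\cdot u=\Ex\sum_t\sum_iu_i\big(P_ig_t+2\gamma_tP_ig_t^2\big).
\]
All terms here are nonnegative. The part $\frac12p^*$ of $u$ contributes at least $\frac T2\OPT$, since $g_t(Vp^*)\ge f(Vp^*)$. The part $\theta\bar p$ contributes at least $\theta T(\bar P\bar g+2\gamma_T\bar P\bar g^2)$, by $\gamma_t\ge\gamma_T$ and Jensen's inequality.
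\end{proof}

\subsection{The price player}

Let $\K$ be the cone of affine functions that are nonnegative on $\X$. It is a pointed cone with nonempty interior in $\mathbb R^{d+1}$. Every such cone has a logarithmically homogeneous self-concordant barrier $\psi$ with parameter $\nu\le d+1$ \cite{Hil}. (The parameter $O(d)$ of \cite{NN} would also suffice.) We use three standard properties of such barriers \cite{NN,Nes}. First, $\psi$ satisfies \eqref{eq:hom}. Second, its Bregman divergence obeys $D_\psi(g',g)\ge\chi(\|g'-g\|_g)$, where $\chi(s)=s-\ln(1+s)$ and $\|\cdot\|_g$ is the norm given by the Hessian at $g$. Third, $g\pm e\in\K$ whenever $\|e\|_g\le1$. The third property implies $|e(v)|\le\|e\|_g\,g(v)$ for all affine $e$ and $v\in\X$. Hence
\begin{equation}\label{eq:breg}
D_\psi(g',g)\ \ge\ \chi\Big(\frac{|g'(v)-g(v)|}{g(v)}\Big)\qquad\text{for every }v\in\X .
\end{equation}
Set $k=m+d+1$, and let the price player choose
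\begin{equation}\label{eq:price}
g_t=\arg\min_{g\in\G_t}\Big\{\sum_{s<t}\big(g(v_s)+3\gamma_tg(v_s)^2\big)+\beta_t\psi(g)\Big\}.
\end{equation}
All past squares carry the current coefficient $\gamma_t$. Let $g_0$ be the constant function $1/\gamma_0=64$. By \eqref{eq:hom}, it minimizes $\psi$ on $\G_0$.

\begin{lemma}\label{lem:price}
For every sequence of outcomes and every $g\in\G_T$ in the interior of $\K$,
\begin{align*}
\sum_t\Big(y_t+\tfrac{11}5\gamma_ty_t^2\Big)\le{}&\sum_t\big(g(v_t)+3\gamma_Tg(v_t)^2\big)+O(T\eta_T)\\
&+\Big[\beta_T\psi(g)-\beta_0\psi(g_0)-\sum_t(\beta_t-\beta_{t-1})\psi(g_t)\Big].
\end{align*}
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the minimum in \eqref{eq:price}, and let $\Phi_t^+$ be the same minimum with the sum taken over $s\le t$. Thus $\Phi_0^+=\beta_0\psi(g_0)$.

\emph{Adding an outcome.} The convex function $y+3\gamma_ty^2$ has derivative between $1$ and $7$ at $y_t$. The optimality of $g_t$ and \eqref{eq:breg} give
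\[
\Phi_t^+-\Phi_t\ge y_t+3\gamma_ty_t^2-\max_{s\ge0}\{7y_ts-\beta_t\chi(s)\}.
\]
With $\kappa=7y_t/\beta_t\le1/2$, the maximum is $\beta_t(-\kappa-\ln(1-\kappa))\le\beta_t\kappa^2=\frac{49}{64}\gamma_ty_t^2$. So
\begin{equation}\label{eq:add}
\Phi_t^+-\Phi_t\ge y_t+\tfrac{11}5\gamma_ty_t^2 .
\end{equation}

\emph{Changing the parameters.} Let $P$ be the empirical distribution of $v_1,\dots,v_{t-1}$, or any distribution if $t=1$. For $\gamma>0$ define the convex function
\[
A_\gamma(g')=(t-1)\big(Pg'-F(P)+3\gamma\,Pg'^2\big).
\]
Put $\epsilon=1/(k+t-1)\le1/2$, so that $\gamma_{t-1}/\gamma_t\le1+\epsilon/2$. Since $Pg_t\ge F(P)$,
\[
0\le A_{\gamma_{t-1}}(g_t)\le(1+\epsilon/2)A_{\gamma_t}(g_t).
\]
Lemma~\ref{lem:dual}, applied to $P$ and $\eta_{t-1}$, gives a price $\tilde g\le1/(2\gamma_{t-1})$ with $A_{\gamma_{t-1}}(\tilde g)\le32(t-1)\eta_{t-1}$. Let $g'=(1-\epsilon)g_t+\epsilon\tilde g$. Then
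\[
\gamma_{t-1}g'\le(1-\epsilon)(1+\epsilon/2)+\epsilon/2\le1,
\]
so $g'\in\G_{t-1}$. By convexity and \eqref{eq:hom},
\[
A_{\gamma_{t-1}}(g')\le A_{\gamma_t}(g_t)+32\eta_{t-1},\qquad \psi(g')\le\psi(g_t)+2\nu\epsilon .
\]
Use $g'$ as a candidate in $\Phi_{t-1}^+$. As $\nu\epsilon\beta_{t-1}\le\eta_{t-1}^2\beta_{t-1}=O(\eta_{t-1})$, we obtain
\begin{equation}\label{eq:change}
\Phi_{t-1}^+\le\Phi_t-(\beta_t-\beta_{t-1})\psi(g_t)+O(\eta_{t-1}).
\end{equation}
Now sum \eqref{eq:add} and \eqref{eq:change} over $t$, use $g$ as a candidate in $\Phi_T^+$, and apply \eqref{eq:sizes}.
\end{proof}

\begin{theorem}\label{th:dim}
For all $m,T\ge1$, we have $R_f(m,T)=O\big(\omega_f(\sqrt{(m+d)/T})\big)$. If $T\ge m+d+1$, Algorithm~\ref{alg:main} with the prices \eqref{eq:price} attains this bound.
\end{theorem}

\begin{proof}
If $T\le m+d$, every algorithm has regret at most $\omega_f(\sqrt2)\le4\omega_f(1)$, which is enough. Otherwise $k\le T$, and we work with the normalized $f$.

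Let $g^*$ be the price from Lemma~\ref{lem:dual} for the empirical distribution of $v_1,\dots,v_T$ and $\eta=\eta_T$. Then $g^*\in\G_T$, and
\[
\sum_tg^*(v_t)\le Tf(\vbar)+32T\eta_T,\qquad\sum_tg^*(v_t)^2\le32T .
\]
We apply Lemma~\ref{lem:price} to
\[
g=\tfrac12g^*+\tfrac k{2n}g_0+\theta\bar g\ \in\ \G_T .
\]
The inequality $3(a+b)^2\le4a^2+12b^2$, together with $4\theta^2\le2\theta$, gives $3g^2\le2\theta\bar g^2+12(\frac12g^*+32)^2$. Hence
\[
\sum_t\big(g(v_t)+3\gamma_Tg(v_t)^2\big)\le\frac T2f(\vbar)+\theta\sum_t\big(\bar g(v_t)+2\gamma_T\bar g(v_t)^2\big)+O(T\eta_T).
\]
Lemma~\ref{lem:mid}, with $x_t=\Ex g_t$, bounds $\beta_T\psi(g)$ on every sample path. Since $\Ex\psi(g_t)\ge\psi(\Ex g_t)$, the bracket in Lemma~\ref{lem:price} has expectation at most $3\nu\beta_T=O(T\eta_T)$. The function $\bar g$ is deterministic, so taking expectations yields
\[
\Ex\sum_t\Big(y_t+\tfrac{11}5\gamma_ty_t^2\Big)\le\frac T2\Ex f(\vbar)+\theta T\big(\bar P\bar g+2\gamma_T\bar P\bar g^2\big)+O(T\eta_T).
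\]
Combine this with Lemma~\ref{lem:arm}. The terms in $\bar g$ cancel, and $\OPT-\Ex f(\vbar)=O(\eta_T)$ remains. Undoing the normalization gives the theorem.
\end{proof}

\paragraph{Implementability.} The arm player's solution is $p_{t,i}=\beta_t/(\lambda-\sum_{s<t}\hat r_{s,i})$, where the scalar $\lambda$ makes the probabilities sum to one. The price player solves a convex program in $d+1$ variables. Checking its constraint $g\ge f$ amounts to evaluating the Fenchel conjugate of $f$, as in the dual algorithm of \cite{AD}. Any barrier with the three properties above may be used, with $k=m+\lceil\nu\rceil$. On the simplex, for example, one can take $\psi(g)=-\sum_j\ln g(e_j)$. An upper bound on $\omega_f(\eta_T)$ may be used in the normalization, and the regret bound then scales with it.

\subsection{A dimension-free price player}

A second price player comes from backward induction, as in \cite{AABR}. It need not be computationally efficient.

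\begin{theorem}\label{th:free}
For $m\le T$, we have $R_f(m,T)\le C\,\omega_f(\sqrt{m/T})+2M_f(T)$.
\end{theorem}

\begin{proof}
Take $k=m$ and normalize $f$. Define functions $W_t$ on $t\X$ by
\[
W_T(s)=-Tf(s/T),\qquad W_{t-1}(s)=\sup_P\big\{F(P)+\Ex_{v\sim P}W_t(s+v)\big\},
\]
where $P$ ranges over finitely supported distributions on $\X$. Choosing near-maximizers one after another defines a random sequence, so $W_0(0)\le TM_f(T)$.

Fix $t$ and $s\in(t-1)\X$. We claim that some $g\in\G_t$ satisfies
\begin{equation}\label{eq:step}
g(v)+\eta_tg(v)^2+W_t(s+v)\le W_{t-1}(s)+32\eta_t\qquad\text{for all }v\in\X .
\end{equation}
For each $P$, Lemma~\ref{lem:dual} gives a $g\in\G_t$ for which \eqref{eq:step} holds on average over $v\sim P$. That average is linear in $P$. It is convex and continuous in $g$, and $\G_t$ is compact and convex. The minimax theorem proves the claim. Each $W_t$ inherits the uniform continuity of $W_T$, so $g$ can be chosen measurably in $s$.

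Let the price player use this $g$ with $s=v_1+\dots+v_{t-1}$. Summing \eqref{eq:step} gives
\[
\sum_t(y_t+\eta_ty_t^2)\le Tf(\vbar)+TM_f(T)+O(T\eta_T).
\]
Now use Lemma~\ref{lem:arm}. We have $\frac{11}5\gamma_t\le\eta_t$ and $\bar P\bar g\ge f(\Ex\vbar)\ge\Ex f(\vbar)$. Also $\theta T\ge(T-k)/2$ and $0\le f\le4$. Therefore
\[
\tfrac T2\OPT+\tfrac T2\Ex f(\vbar)\le T\,\Ex f(\vbar)+TM_f(T)+O(T\eta_T).
\]
Rearranging and undoing the normalization completes the proof.
\end{proof}

\subsection{Extension to convex knapsacks}

Without a reward, the theorems apply directly to $f=-D_S$. With both a reward and a constraint, we can use a penalty, as in \cite{ADL}. Suppose we know $\Lambda>0$ such that $f(Vp)\le\OPT_S+\Lambda D_S(Vp)$ for all $p$. Run the algorithm on the concave function $f-2\Lambda D_S$. Put $h=\sqrt{(m+d)/T}$ and $\epsilon=C(\omega_f(h)+2\Lambda\omega_{D_S}(h))$. Theorem~\ref{th:dim} gives
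\[
\Ex f(\vbar)-2\Lambda\,\Ex D_S(\vbar)\ge\OPT_S-\epsilon .
\]
Jensen's inequality gives $\Ex f(\vbar)\le\OPT_S+\Lambda\,\Ex D_S(\vbar)$. Hence
\[
\OPT_S-\Ex f(\vbar)\le\epsilon,\qquad \Ex D_S(\vbar)\le\epsilon/\Lambda .
\]
On the cube, Theorem~\ref{th:ucb} below needs no such $\Lambda$, at the cost of logarithmic factors.

\section{Lower bound}\label{sec:lower}

We hide one good arm among identical ones, as in \cite{ACFS}. For a linear reward it suffices to show that the good arm gets at most three quarters of the plays. A concave reward may collect nearly all of its gain from a tiny share of good plays. That case needs a second argument, based on the following lemma. Its proof is a standard use of the chain rule, as in \cite{Csi}.

\begin{lemma}\label{lem:cond}
Suppose that the law of each $v_t$ given $v_1,\dots,v_{t-1}$ is always within Hellinger distance $h$ of $Q$. Let $A$ be any event of probability $\delta>0$, and let $Q_A$ be the expected empirical distribution of $v_1,\dots,v_T$ given $A$. Then $H(Q_A,Q)\le h+\sqrt{\ln(1/\delta)/T}$.
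\end{lemma}

\begin{proof}
Let $\pi_t$ be the law of $v_t$ given the earlier outcomes, and $\pi_t^A$ its law given those outcomes and $A$. Conditioning on $A$ multiplies the density of the sequence by at most $1/\delta$. The chain rule for KL divergence therefore gives $\sum_t\Ex[H^2(\pi_t^A,\pi_t)\mid A]\le\ln(1/\delta)$. Since $Q_A=\frac1T\sum_t\Ex[\pi_t^A\mid A]$, convexity and Minkowski's inequality give
\[
H(Q_A,Q)\le\Big(\frac1T\sum_t\Ex[H^2(\pi_t^A,Q)\mid A]\Big)^{1/2}\le h+\sqrt{\ln(1/\delta)/T}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
For $2\le m\le T$, we have $R_f(m,T)\ge\max\{c\,\omega_f(\sqrt{m/T}),\ J_f(T)\}$.
\end{theorem}

\begin{proof}
Identical arms give the bound $J_f(T)$. For the other bound, let $h=\frac1{32}\sqrt{m/T}$. By Lemma~\ref{lem:subadd}, it is enough to prove $R_f(m,T)=\Omega(\omega_f(h))$.

Choose $P,Q$ with $H(P,Q)\le h$ and $\Delta:=F(P)-F(Q)\ge\omega_f(h)/2$. For $\lambda\in[0,1]$ let
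\[
Q^\lambda=(1-\lambda)Q+\lambda P,\qquad \phi(\lambda)=F(Q^\lambda)-F(Q).
\]
Then $H^2(Q^\lambda,Q)\le\lambda h^2$, and $\phi$ is concave. After replacing $P$ by the $Q^\lambda$ that maximizes $\phi$, we may assume that $\phi$ is nondecreasing.

Fix an algorithm and $\lambda\in(0,1]$. In the \emph{real run}, a uniformly random arm $I$ has law $Q^\lambda$ and the others have law $Q$. Its benchmark is $F(Q)+\phi(\lambda)$. In the \emph{null run}, all arms have law $Q$. We couple the two runs. They share the algorithm's randomness and the outcome sequences of the arms other than $I$. The first $N=\lceil8\lambda^{-1/3}T/m\rceil\le16\lambda^{-1/3}T/m$ outcomes of arm $I$ are coupled maximally.

Let $A$ be the event that the runs differ. This requires that the null run plays $I$ more than $N$ times, or that the maximal coupling fails. The null run is independent of $I$, so it plays $I$ exactly $T/m$ times in expectation. Therefore
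\[
\delta:=\Pr(A)\le\frac T{mN}+\sqrt{N\lambda}\,h\le\frac{\lambda^{1/3}}4 .
\]
Fix an absolute constant $K\in\mathbb N$ so large that, with $\lambda_0=(3/4)^K$,
\begin{equation}\label{eq:small}
x\big(5+128\sqrt{\ln(1/x)}\big)\le\tfrac18\qquad\text{for all }0<x\le\lambda_0^{1/3}/4 .
\end{equation}

\emph{Case 1: $\phi(\lambda_0)\le\Delta/2$.} Then some $\lambda=(3/4)^j$ with $0\le j<K$ has $\phi(\lambda)-\phi(3\lambda/4)\ge\Delta/(2K)$. Use this $\lambda$. In the real run, the expected fraction of plays of $I$ is at most $1/m+\delta\le3/4$. Hence
\[
\Ex f(\vbar)\le f(\Ex\vbar)\le F(Q)+\phi(3\lambda/4).
\]
The regret, averaged over $I$, is at least $\omega_f(h)/(4K)$.

\emph{Case 2: $\phi(\lambda_0)>\Delta/2$.} Use $\lambda=\lambda_0$. We claim that in the real run $\Ex f(\vbar)\le F(Q)+\omega_f(h)/8$. If $\delta=0$, this follows from Jensen's inequality. Otherwise, let $Q_1$ and $Q_2$ be the expected empirical distributions of the real run and the null run given $A$. Let $Q_3$ be their common expected empirical distribution given the complement of $A$. By concavity,
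\[
\Ex f(\vbar)\le\delta F(Q_1)+(1-\delta)F(Q_3),\qquad F(Q)\ge\delta F(Q_2)+(1-\delta)F(Q_3).
\]
In both runs, the conditional law of each outcome is a mixture of $Q$ and $Q^\lambda$. So Lemma~\ref{lem:cond} applies to both. Since $T^{-1/2}\le32h$, it gives $H(Q_1,Q_2)\le2h(1+32\sqrt{\ln(1/\delta)})$. By Lemma~\ref{lem:subadd} and \eqref{eq:small},
\[
\Ex f(\vbar)-F(Q)\le\delta\big(F(Q_1)-F(Q_2)\big)\le\delta\big(5+128\sqrt{\ln(1/\delta)}\big)\omega_f(h)\le\omega_f(h)/8 .
\]
This proves the claim. The regret, averaged over $I$, is at least $\Delta/2-\omega_f(h)/8\ge\omega_f(h)/8$.
\end{proof}

\section{The cube and the UCB algorithm}\label{sec:ucb}

In this section $\X=[0,1]^d$, as in \cite{AD}. On the cube, one can move all $d$ coordinates of the mean at almost the Hellinger cost of moving one. We record this fact and a standard concentration bound. Both are proved in Appendix~\ref{app:cube}.

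\begin{lemma}\label{lem:cube}
If $x,y\in[0,1]^d$ and $H(x_j,y_j)\le h$ for all $j$, then there are distributions $P,Q$ on $[0,1]^d$ with means $x,y$ and $H(P,Q)=O\big(h\sqrt{\ln(2+1/h)}\big)$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration. Let $\bar X$ be their average, and $\bar z$ the average of their conditional means. With probability at least $1-\delta$, we have $H^2(\bar X,\bar z)\le50\ln(4N/\delta)/N$.
\end{lemma}

\begin{corollary}\label{cor:cube}
On the cube, $R_f(m,T)=O\big(\omega_f\big(\sqrt{(m+\ln^2(dT))/T}\big)\big)$ for $2\le m\le T$.
\end{corollary}

\begin{proof}
Consider any sequence in the definition of $M_f(T)$, and put $\bar z=\frac1T\sum_tz_t$. Concavity gives $\frac1T\sum_tf(z_t)\le f(\bar z)$. By the two lemmas, with probability at least $1-1/T$,
\[
f(\bar z)-f(\vbar)\le\omega_f\big(C\ln(dT)/\sqrt T\big).
\]
The difference is always at most $\omega_f(\sqrt2)\le(1+3\sqrt T)\,\omega_f(1/\sqrt T)$. So $M_f(T)=O(\omega_f(\ln(dT)/\sqrt T))$, and Theorem~\ref{th:free} applies.
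\end{proof}

We now turn to the UCB algorithm of \cite{AD}. Its confidence intervals become narrow near $0$. We make them narrow near $1$ as well, and use one optimistic matrix for both reward and constraint. Let $N_{t,i}$ be the number of plays of arm $i$ before round $t$, and $\hat V_t$ the matrix of empirical means. Put $\ell=\ln(mdT/\delta)$. For a large absolute constant $C_1$, let
\[
\mathcal H_t=\big\{\tilde V\in[0,1]^{d\times m}: H^2(\tilde V_{ji},\hat V_{t,ji})\le C_1\ell/N_{t,i}\ \text{ for all }j\text{ and all }i\text{ with }N_{t,i}\ge1\big\}.
\]

\begin{algorithm}[H]
\caption{UCB with Hellinger intervals}\label{alg:ucb}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Choose $p_t\in\Delta_m$ and $\tilde V_t\in\mathcal H_t$ to maximize $f(\tilde V_tp_t)$ subject to $\tilde V_tp_t\in S$. If the constraint cannot be met, drop it.
\STATE Play $i_t\sim p_t$.
\ENDFOR
\end{algorithmic}
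\end{algorithm}

\begin{theorem}\label{th:ucb}
Let $2\le m\le T$. For every continuous concave $f$, Algorithm~\ref{alg:ucb} satisfies, with probability at least $1-\delta$,
\[
\OPT_S-f(\vbar)=O\big(\ell^{3/2}\,\omega_f(\sqrt{m/T})\big),\qquad D_S(\vbar)=O\big(\ell^{3/2}\,\omega_{D_S}(\sqrt{m/T})\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:conc} to every arm, coordinate and number of plays. With probability at least $1-\delta/2$, we get $V\in\mathcal H_t$ for all $t$. Then each $\tilde V_tp_t$ lies in $S$ and has value at least $\OPT_S$. The same is true of their average $y$.

Let $a=\frac1T\sum_t\tilde V_{t,i_t}$ and $b=\frac1T\sum_tV_{i_t}$. By joint convexity, for each $j$,
\[
H^2(a_j,b_j)\le\frac1T\sum_t\frac{O(\ell)}{N_{t,i_t}+1}=O\Big(\frac{m\ell^2}T\Big).
\]
By Lemma~\ref{lem:conc} again, with probability at least $1-\delta/2$, all the distances $H(y_j,a_j)$ and $H(b_j,\vbar_j)$ are $O(\sqrt{\ell/T})$. Thus $\max_jH(y_j,\vbar_j)=O(\ell\sqrt{m/T})$. By Lemma~\ref{lem:cube}, $y$ and $\vbar$ are the means of two distributions at distance $O(\ell^{3/2}\sqrt{m/T})$. Apply Lemma~\ref{lem:subadd} to $f$ and to $D_S$.
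\end{proof}

Take $S=\X$ and $\delta=1/T$, and bound the failure event as in Corollary~\ref{cor:cube}. Comparison with Theorem~\ref{th:lower} then shows that, for every concave reward on the cube, the expected regret of UCB is $O(\ln^{3/2}(dT))\cdot R_f(m,T)$.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:subadd}]
Let $H(P,Q)\le h'$. The square roots of the densities of $P$ and $Q$ are nonnegative unit vectors in $L^2(P+Q)$. The angle $\alpha$ between them satisfies $H(P,Q)=2\sin(\alpha/2)$, so $\alpha\le2h'$. The shorter great-circle arc between them consists of nonnegative unit vectors, that is, of square roots of probability densities. Cut it into $\lceil2h'/h\rceil$ pieces of length at most $h$. Across each piece, $F$ changes by at most $\omega_f(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $g$ minimize the convex function $Pg+\eta Pg^2+\eta^2\max_\X g$ over all prices. A minimizer exists, because prices are nonnegative and the last term is coercive on them. The subgradients of $g\mapsto\max_\X g$ are the evaluations at maximizers of $g$. So the optimality condition gives a maximizer $x_0$ of $g$ such that the positive measure
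\[
\xi=(1+2\eta g)P+\eta^2\delta_{x_0}
\]
satisfies $\xi g'\ge\xi g$ for every price $g'$. Let $\mu$ be the mass of $\xi$, let $Q=\xi/\mu$, and let $s=(Pg^2)^{1/2}$. Since $f$ is the infimum of its prices,
\[
Pg+2\eta s^2+\eta^2\max_\X g=\xi g=\mu F(Q).
\]
We have $1\le\mu\le1+2\eta s+\eta^2$. Since $\sqrt{1+2\eta g}-1\le\eta g$, the square roots of the densities of $\xi$ and $P$ are within $\eta s+\eta$ of each other in $L^2$. Dividing the first by $\sqrt\mu$ projects it onto the unit ball, which cannot increase this distance. So $H(P,Q)\le\eta(s+1)$. By \eqref{eq:norm} and $h\le\eta\le1$,
\begin{align*}
\mu F(Q)&\le F(P)+h+2\eta(s+1)+4(2\eta s+\eta^2)\\
&\le F(P)+\eta(7+10s)\le F(P)+\eta(32+s^2).
\end{align*}
Subtracting $\eta s^2$ gives the lemma.
\end{proof}

\section{Applications}\label{app:app}

Let $x,y$ be the means of two distributions on $[0,1]^d$ at Hellinger distance at most $h$. The triangle inequality in $L^2$ gives $|\sqrt{x_j}-\sqrt{y_j}|\le h$ for all $j$. For lower bounds we use that, for $h\le1$, both $H(0,h^2/2)$ and $H(\frac12,\frac{1\pm h}2)$ are at most $h$.

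\paragraph{Nash welfare.} Let $b=\min_j\sqrt{y_j}$. If $b\le h$, then $f(x)\le(2h)^{2/d}\le2h^{2/d}$. Otherwise $x_j\le(1+h/b)^2y_j$ for all $j$, and
\[
f(x)-f(y)\le3(h/b)f(y)\le3hb^{2/d-1}\le3h^{2/d}.
\]
This holds for every $h>0$. For the lower bound, move one coordinate from $0$ to $h^2/2$ while the others stay at $1$.

\paragraph{Isoelastic welfare.} If $a,b\in[0,1]$ and $|a-b|\le h$, then $|a^{2q}-b^{2q}|$ is at most $h^{2q}$ for $q\le\frac12$, and at most $2h$ for $q\ge\frac12$. For the lower bound, let all coordinates equal one Bernoulli variable. Move its mean from $0$ to $h^2/2$ if $q\le\frac12$, and from $\frac12$ to $\frac{1+h}2$ otherwise.

\paragraph{Smallest frequency.} Here $|\sqrt{f(x)}-\sqrt{f(y)}|\le h$ and $f\le1/d$, so $\omega_f(h)\le2h/\sqrt d$. For $h\le1/\sqrt d$, start from the uniform distribution on the vertices. Move mass $h/\sqrt{2d}$ from one vertex evenly to the others. Then $H^2\le\chi^2\le h^2$, where $\chi^2$ is the chi-square divergence from the uniform distribution. The value of $f$ drops by $h/\sqrt{2d}$.

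\paragraph{Entropy.} Rounding an outcome to a random vertex with the same mean cannot increase Hellinger distance. So $\|\sqrt x-\sqrt y\|_2\le h$. As a function of $\sqrt x$, on the nonnegative part of the unit ball, the entropy has squared gradient norm $4\sum_jx_j(1+\ln x_j)^2=O(\ln^2d)$. Hence $\omega_f(h)=O(h\ln d)$. For the lower bound, put mass $1-s$ on one vertex and spread $s$ evenly over the others. Raising $s$ from $\frac{1-h}2$ to $\frac12$ raises the entropy by at least $\frac h2\ln(d-1)$.

To bound $M_f(T)$, round each $v_t$ independently to a vertex $\xi_t$ with mean $v_t$. Conditioning reduces entropy, so $\sum_t\Ex f(z_t)$ is at most the joint entropy of $\xi_1,\dots,\xi_T$. Their average $\bar\xi$ takes at most $(T+1)^d$ values, and each value comes from at most $e^{Tf(\bar\xi)}$ sequences. So the joint entropy is at most $d\ln(T+1)+T\,\Ex f(\bar\xi)$. Finally, $\Ex f(\bar\xi)\le\Ex f(\vbar)$ by concavity.

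\paragraph{Lipschitz rewards.} Two means differ in norm by at most $D$ times the total variation distance, so $\omega_f(h)\le LDh$. In the $\ell_1$ example, let $P$ be uniform on the vertices. Multiplying $\lfloor d/2\rfloor$ of its masses by $1+h$, and as many others by $1-h$, shows that $\omega_f(h)=\Omega(h)$. Under $P$, with $T\ge d$, each coordinate of $\vbar$ has variance $\Theta(1/(dT))$ and fourth central moment $O(1/(dT)^2)$. By H\"older's inequality, its mean absolute deviation is $\Omega(1/\sqrt{dT})$. Summing over coordinates gives $J_f(T)=\Omega(\sqrt{d/T})$.

\section{The cube}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
If $h>1/4$, take point masses. Otherwise let $P_0$ be uniform on $[0,1]$. Define $Q_0$ by $Q_0([0,u])=(\sqrt u+h)^2$ for $0\le u\le\frac12$, with constant density $1-\kappa$ on $(\frac12,1]$. Here $\kappa=2\sqrt2h+2h^2\le4h\le1$. So $Q_0$ has an atom of mass $h^2$ at $0$, and density $1+h/\sqrt u$ on $(0,\frac12]$. Therefore
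\[
H^2(P_0,Q_0)\le h^2+\int_0^1\min\Big\{\frac h{\sqrt u},\frac{h^2}u\Big\}\,du+\frac{\kappa^2}2\le h^2\big(11+2\ln(1/h)\big).
\]
Let $P_1=P_0\otimes Q_0$ and $Q_1=Q_0\otimes P_0$. Then $H^2(P_1,Q_1)\le2H^2(P_0,Q_0)$.

Call a pair $(a,b)$ \emph{attainable} if some $\varphi:[0,1]^2\to[0,1]$ has $P_1\varphi=a$ and $Q_1\varphi=b$. The attainable pairs form a convex set. It contains the diagonal, and it is invariant under $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(1-a,1-b)$. We claim that it contains every pair with $H(a,b)\le h$. By the symmetries, we may assume $a\le b$ and $a\le\frac12$. Then $b\le(\sqrt a+h)^2$. The indicator that the first coordinate is at most $a$ attains $(a,(\sqrt a+h)^2)$, and the claim follows by convexity.

Let $\varphi_j$ attain $(x_j,y_j)$. Take $P$ and $Q$ to be the laws of $(\varphi_1,\dots,\varphi_d)$ under $P_1$ and $Q_1$. They have means $x$ and $y$, and $H(P,Q)\le H(P_1,Q_1)$.
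\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $z_t$ be the conditional mean of $X_t$, and put $s=\ln(4N/\delta)/N$. For $\lambda\in(0,1]$, the conditional expectation of $e^{\pm\lambda X_t}$ is at most $\exp(z_t(\pm\lambda+\lambda^2))$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\[
|\bar X-\bar z|\le\lambda\bar z+s/\lambda\qquad\text{for all }\lambda\in\{1,\tfrac12,\dots,\tfrac1N\}.
\]
If $\bar z\le s$, take $\lambda=1$. Then $|\sqrt{\bar X}-\sqrt{\bar z}|\le\sqrt{2s}$. Otherwise take $\lambda$ within a factor $2$ of $\sqrt{s/\bar z}$. Then $|\bar X-\bar z|\le3\sqrt{s\bar z}$, so $|\sqrt{\bar X}-\sqrt{\bar z}|\le3\sqrt s$. Apply the same argument to $1-X_t$, and add the two squared bounds.
\end{proof}

\end{document}
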